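# Piecewise-Linear Approximation Is Optimal for Wasserstein-Robust Optimization with Polyhedral Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein-robust logistic regression has a small exact conic reformulation when the features are unrestricted. We ask how large a conic reformulation must be when the features lie in a polytope given by $N$ inequalities. For a convex loss of $K$ linear scores, replacing the loss by tangent planes gives an $\varepsilon$-accurate linear program of size $O(N\varepsilon^{-K/2})$ per sample. We prove that this is optimal up to a factor $\varepsilon^{-\delta}$, for every $\delta>0$, already for one sample and for $N$ polylogarithmic in $1/\varepsilon$. The bound is unconditional. It holds for every loss that is analytic and strongly convex near the origin, and it allows semidefinite constraints together with exponential cones or any other cones of bounded dimension. In particular, exact reformulations can require size $\exp(N^{\Omega(1)})$. Under the strong exponential time hypothesis, the exponent $K/2$ is also optimal for the separation problem of the logistic model.

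## 1. Introduction

The subject of this paper is the problem

$$
\min_{\theta\in\Theta}R(\theta),\qquad R(\theta):=\sup\big\{\mathbb E_P[\ell(\theta^T\xi)]:\ P(\Xi)=1,\ \mathcal W(P,P_0)\le r_0\big\}. \tag{WRO}
$$

Here $\Xi\subseteq\mathbb R^n$ is the support, $P_0$ is the empirical distribution of samples $\xi^1,\dots,\xi^m\in\Xi$, and $\mathcal W$ is the 1-Wasserstein metric of the $l_1$ norm. The decision $\theta$ is an $n\times K$ matrix, and $\ell:\mathbb R^K\to\mathbb R$ is convex. The main example is the logistic loss $\ell(u)=\log(1+\sum_je^{u_j})$ for $K+1$ classes.

Binary logistic regression with $\Xi=\mathbb R^n$ has a small exponential cone formulation [16]. Luo and Mehrotra [10] observed that features such as blood pressure are bounded, and therefore took $\Xi$ compact. They obtained the semi-infinite program

$$
R(\theta)=\min_{\lambda\ge0,\,v}\Big\{r_0\lambda+\frac1m\sum_{i=1}^mv_i:\ \ell(\theta^Ts)-\lambda\|s-\xi^i\|_1\le v_i\quad \forall s\in\Xi,\ i\in[m]\Big\}. \tag{WRO-D}
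$$

Their algorithms generate constraints by solving

$$
\max_{s\in\Xi}\ \ell(\theta^Ts)-\lambda\|s-\xi^i\|_1, \tag{Sep}
$$

which they handle through piecewise-linear approximations of $\ell$.

Thus adding a support replaced a finite conic program by a semi-infinite one, and replaced exact treatment of the loss by approximation. Is this unavoidable? The epigraph of the binary logistic loss needs only two exponential cones, and a polyhedral support needs only linear inequalities. One might expect the two descriptions to combine, exactly or at a cost polynomial in $\log(1/\varepsilon)$. We show that in the worst case they give essentially no improvement over tangent lines.

### Contributions and organization of this paper

1. Section 3 defines approximate conic formulations and recalls the upper bound $O(mN\varepsilon^{-K/2})$. It then exhibits nonnegative matrices whose conic factorizations must be almost as large as their number of rows (Theorem 3.5).

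2. Section 4 embeds such a matrix, with nearly $N\varepsilon^{-K/2}$ rows, in (WRO). This gives our main result, the lower bound $N\varepsilon^{-K/2+\delta}$ (Theorem 4.3). It rules out exact formulations of polynomial size, even on a box if the metric may be of Mahalanobis type (Corollaries 4.4 and 4.5).

3. Section 4.4 uses the same construction to show that, under the strong exponential time hypothesis, no algorithm solves (Sep) for the logistic loss with an exponent of $1/\varepsilon$ below $K/2$.

## 2. Literature Review

### 2.1 Finite reformulations of Wasserstein-robust problems

Piecewise affine losses on polyhedral supports lead to linear programs [12], and Lipschitz losses on the whole space lead to norm regularization [16, 17]. Belbasi, Selvi and Wiesemann [1] note that for bounded continuous features, tractable reformulations are available only for piecewise affine losses.

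The closest upper bound is due to Hsieh and Gan [4]. For smooth utilities of one score on a polytope, they give a supporting-hyperplane linear program of size $O(mN\varepsilon^{-1/2})$. Theorem 4.3 shows that its dependence on $N$ and $\varepsilon$ is essentially optimal. We know of no earlier lower bound on the size of conic formulations of this problem.

### 2.2 Nonconvex problems of low rank

Pardalos and Vavasis [14] and Matsui [11] proved that a single concave square makes minimization over a polytope NP-hard. Vavasis [18] gave an approximation scheme with dependence $\varepsilon^{-K/2}$ for quadratic programs with $K$ negative eigenvalues.

We borrow Matsui's idea of forcing integrality by comparing a square with its linearization. To obtain the sharp exponent, our construction must use nearly all the available digits of accuracy. It must also work for losses that are not quadratic.

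### 2.3 Extension complexity

Formulations correspond to factorizations of slack matrices, by work of Yannakakis [19] and of Gouveia, Parrilo and Thomas [2]. Lee, Raghavendra and Steurer [9] proved superpolynomial semidefinite lower bounds using a pseudo-density of Grigoriev [3]. Kwan, Sauermann and Zhao [8] found low-dimensional polytopes whose linear extension complexity is nearly maximal. Exponential semidefinite bounds were recently obtained by Kothari and Lin [7] and, through bounded independence, in [20]. We do not use these last three results.

Our proof of Theorem 3.5 follows the strategy of [9], whose bound is roughly the fourth root of the number of rows. We make three changes:

- Rows with a large factor are discarded, which replaces the rescaling step.
- The rows form a polynomial design, as in Nisan and Wigderson [13].
- A net argument removes cones of bounded dimension.

## 3. Conic Reformulations of the Wasserstein-robust Problem

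**Assumption 3.1.** The convex function $\ell:\mathbb R^K\to\mathbb R$ is real analytic near $0$, and $\nabla^2\ell(0)\succ0$. The radius satisfies $0<r_0\le1/4$.

The logistic, exponential, squared and Huber losses satisfy this assumption. We regard $\ell$, $K$, $r_0$ and an integer $q\ge3$ as fixed, and constants may depend on them.

An *instance of order $N$* has $n\le N$, $\Theta=[-1,1]^{n\times K}$, and a support $\Xi\subseteq\{\|s\|_1\le1\}$ defined by at most $N$ linear inequalities. Our hard instances have one sample, so its label can be absorbed into $\ell$. The lower bounds also apply to models with an intercept, since the intercept can be fixed at zero.

**Definition 3.2.** A *conic formulation of size $\rho$* consists of linear equations and a constraint that an affine function of the variables lies in

$$
\mathbb S^{\rho_1}_+\times\mathcal K_1\times\dots\times\mathcal K_{\rho_2},\qquad \rho=\rho_1+\rho_2\ge1 .
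$$

The $\mathcal K_j$ are arbitrary closed convex cones of dimension at most $q$. It is an *$\varepsilon$-formulation* of (WRO) if its projection $E$ onto variables $(\theta,v)$ satisfies

$$
\{(\theta,v):\theta\in\Theta,\ v\ge R(\theta)+\varepsilon\}\subseteq E\subseteq\{(\theta,v):\theta\in\Theta,\ v\ge R(\theta)-\varepsilon\}.
$$

This covers linear, second-order cone, semidefinite, exponential cone and power cone programs, with arbitrary real coefficients. Any conic description of the constraints of (WRO-D) that is accurate to within $\varepsilon$ gives an $\varepsilon$-formulation after one inequality is added.

The next two propositions are standard, and are proved in Appendix A for completeness.

**Proposition 3.3** (cf. [4, 12]). *Every instance of order $N$ has, for $0<\varepsilon\le1$, a linear $\varepsilon$-formulation of size $O(mN\varepsilon^{-K/2})$.*

**Proposition 3.4** (cf. [2, 19]). *Let $E$ be a projection of a conic formulation of size $\rho$. Let $a_S$ be affine functions that are nonnegative on $E$, and let $e_x$ be points of $E$. Then $M(S,x):=a_S(e_x)$ can be written as*

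$$
M(S,x)=c_S+\operatorname{tr}(A_SB_x)+\sum_{j=1}^{\rho_2}M_j(S,x), \tag{3.1}
$$

*where $c_S\ge0$, the matrices $A_S,B_x\succeq0$ have order at most $\rho_1$, and each $M_j$ is entrywise nonnegative with rank at most $q$.*

For $d\ge2$ put $k=2d-1$, and define

$$
f(y)=k^{-2}\big((y_1+\dots+y_k)^2-1\big),\qquad y\in\{\pm1\}^k .
$$

Since $k$ is odd, $0\le f\le1-k^{-2}$.

**Theorem 3.5.** *Let $\mathcal S$ be a nonempty family of $k$-subsets of a finite set $V$, any two of which share fewer than $d$ elements. Let $0\le\gamma_S\le1/(4k^2)$. If the matrix*

$$
M(S,x)=f(x_S)+\gamma_S,\qquad S\in\mathcal S,\ x\in\{\pm1\}^V,
$$

*has the form (3.1), then*

$$
|\mathcal S|\le\rho\,\big(Ck^6\log(2\rho)\big)^{d+q+2},
$$

*where $C$ depends only on $q$.*

*Proof.* Expectations over $S$ and $x$ are uniform. Put $\eta=1/(16k^4)$ and $\rho'=2\rho(3/\eta)^q$. Let $D$ be the pseudo-density of Theorem A.1. Then $|D|\le k^2$, $0\le M\le1$, and

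$$
k^{-2}\,\mathbb E_x[D(x_S)M(S,x)]=k^{-2}(\gamma_S-k^{-2})\le-12\eta\qquad\text{for every }S. \tag{3.2}
$$

*Step 1: removing the small cones.* The rows of $M_j$ span a space of dimension at most $q$, which we equip with the norm $\mathbb E_x|\cdot|$. Normalize the nonzero rows. By a volume argument, some $(3/\eta)^q$ or fewer of them form an $\eta$-net for the rest. Replace each nonzero row by its norm times a nearest net point.

The new matrix is a sum of at most $(3/\eta)^q$ nonnegative matrices of rank one. Its error in row $S$ is at most $\eta\,\mathbb E_xM_j(S,x)$. Doing this for all $j$ gives a matrix $M'$ with $\mathbb E|M-M'|\le\eta$ that has a semidefinite factorization of order at most $\rho'$.

Scale down each column of $M'$ whose mean exceeds $1$, so that its mean becomes $1$. Because $M\le1$, this adds at most $\eta$ to the mean error. We obtain new factors $A_S,B_x\succeq0$ with

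$$
\mathbb E\,|M(S,x)-\operatorname{tr}(A_SB_x)|\le2\eta,\qquad \mathbb E_S\operatorname{tr}(A_SB_x)\le1\quad\text{for every }x .
$$

After restricting to the range of $\mathbb E_SA_S$ and applying a congruence, we may assume $\mathbb E_SA_S=I$. Then $\operatorname{tr}B_x\le1$.

By Markov's inequality, at least half the rows have $\operatorname{tr}A_S\le2\rho'$. Let $A'_S=A_S$ for these rows and $A'_S=0$ for the others. Define

$$
F(x)=k^{-2}\,\mathbb E_S[D(x_S)A'_S].
$$

Then $-I\preceq F(x)\preceq I$, and (3.2) gives $\mathbb E_x\operatorname{tr}(F(x)B_x)\le-6\eta+2\eta=-4\eta$.

*Step 2: a witness of low degree.* We have $\operatorname{tr}(F(x)B_x)\ge\min\{0,\lambda_{\min}(F(x))\}$. Hence $\lambda_{\min}(F(x))\le-2\eta$ with probability at least $2\eta$. Set

$$
J=\lceil\eta^{-1}\log(\rho'/\eta^2)\rceil,\qquad G(x)=(I-F(x))^J,\qquad Z=\mathbb E_x\operatorname{tr}G(x)^2>0 .
$$

Consider the contribution of an eigenvalue of $F$ to $\operatorname{tr}((F+\eta I)G^2)$. It is at most $2(1+\eta)^{2J}$ if the eigenvalue exceeds $-\eta$, and it is nonpositive otherwise. If the eigenvalue is at most $-2\eta$, the contribution is at most $-\eta(1+2\eta)^{2J}$. Since $(1+2\eta)/(1+\eta)\ge e^{\eta/2}$,

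$$
\mathbb E_x\operatorname{tr}(FG^2)+\eta Z\le2\rho'(1+\eta)^{2J}-2\eta^2(1+2\eta)^{2J}\le0. \tag{3.3}
$$

*Step 3: using the small intersections.* The entries of $G$ have degree at most $kJ$, so

$$
G(x)=\sum_{|U|\le kJ}G_U\prod_{a\in U}x_a,\qquad \sum_U\|G_U\|_F^2=Z .
$$

For each $S$, let $G^+_S$ collect the terms with $|U\cap S|\ge d$, and let $G^-_S=G-G^+_S$. For matrix functions $X,X'$ of $(S,x)$ define

$$
\|X\|^2=\mathbb E\operatorname{tr}(X^TA'_SX),\qquad \Phi(X,X')=k^{-2}\,\mathbb E\big[D(x_S)\operatorname{tr}(X^TA'_SX')\big].
$$

By Cauchy–Schwarz, $|\Phi(X,X')|\le\|X\|\|X'\|$. Orthogonality of monomials and $\mathbb E_SA'_S\preceq I$ give $\|G^-\|^2\le\|G\|^2\le Z$.

Each $d$-subset of $U$ lies in at most one member of $\mathcal S$. Since $A'_S\preceq2\rho'I$, it follows that

$$
\|G^+\|^2\le2\rho'\,\frac{(kJ)^d}{|\mathcal S|}\,Z .
$$

Fix $S$ and the coordinates of $x$ outside $S$. Every entry of $(A'_S)^{1/2}G^-_S$ then has degree at most $d-1$ in $x_S$. Theorem A.1 therefore gives $\Phi(G^-,G^-)\ge0$. Together with (3.3),

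$$
-\eta Z\ge\Phi(G,G)\ge\Phi(G^+,G)+\Phi(G^-,G^+)\ge-2\sqrt Z\,\|G^+\|.
$$

Thus $|\mathcal S|\le8\rho'\eta^{-2}(kJ)^d$. Finally, $kJ=O(k^6\log(2\rho))$ and $\rho'\eta^{-2}=O(\rho k^{4q+8})$. ∎

## 4. Lower Bounds for Polyhedral Supports

We construct a support on which the transport cost nearly equals the loss at many designated points. Elsewhere the cost exceeds the loss by an amount that controls the distance to a designated point. A small perturbation of $\theta$ then makes the adversary choose among the designated points.

### 4.1 A polytope that encodes digits

Fix integers $L,d\ge2$ and a nonempty set of *digits* $\mathcal T\subseteq\{0,\dots,L-1\}^K$. Put $b=4L$.

Let $\Pi$ be the space of polynomials of degree at most $2d$ in $z\in\mathbb R^K$. For $g\in\Pi$, let $|g|$ be the sum of the absolute values of its coefficients. Let $[g]$ be the same sum over monomials of degree at least two. For $t\in\mathcal T$ define $(T_tg)(z)=g((t+z)/b)$.

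The image under $T_t$ of a monomial of degree $j$ has nonnegative coefficients with sum at most $4^{-j}$. Those of degree at least two sum to at most $b^{-j}\binom j2L^{j-2}\le b^{-2}$. Hence

$$
|T_tg|\le|g|,\qquad [T_tg]\le b^{-2}[g]. \tag{4.1}
$$

Let $Q$ be the set of families of linear functionals $\Lambda_{i,t}$ on $\Pi$, for $i\in[d]$ and $t\in\mathcal T$, such that

$$
\begin{aligned}
&0\le\Lambda_{i,t}(z^\alpha)\le\tfrac14\Lambda_{i,t}(1)\qquad(1\le|\alpha|\le2d),\\
&\Lambda_i=\sum_t\Lambda_{i,t},\qquad \Lambda_{i-1}=\sum_t\Lambda_{i,t}\circ T_t,\qquad \Lambda_d(g)=g(0)\quad(g\in\Pi)
\end{aligned}
$$

for some functionals $\Lambda_0,\dots,\Lambda_d$. In the coordinates $\Lambda_{i,t}(z^\alpha)$, the set $Q$ is a polytope with $O(d|\mathcal T|(2d+1)^K)$ variables and inequalities.

For $0\le i\le d$ we have $\Lambda_i(1)=1$, and $\Lambda_i(z^\alpha)\in[0,\frac14]$ for $\alpha\ne0$. Write $z_i\in[0,\frac14]^K$ for the vector of values of $\Lambda_i$ on the coordinate functions.

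The numbers $\mu_i(t)=\Lambda_{i,t}(1)$ form a probability distribution on $\mathcal T$. Let $t_i^*$ be a most likely digit, and put

$$
e_i=1-\mu_i(t^*_i),\qquad e=e_1+\dots+e_d .
$$

Each word $(t_1,\dots,t_d)\in\mathcal T^d$ gives a *pure point* of $Q$. To define it, set $z_d=0$ and $z_{i-1}=(t_i+z_i)/b$. Let $\Lambda_{i,t_i}$ be evaluation at $z_i$, and let the other $\Lambda_{i,t}$ vanish. At a pure point, $\Lambda_0$ is evaluation at $z_0$.

**Lemma 4.1.** *If $g\in\Pi$ satisfies $[g-\|z\|_2^2]\le b^{-2}/24$, then at every point of $Q$*

$$
\Lambda_0(g)-g(z_0)\ge\tfrac18b^{-2d}e .
$$

*Proof.* Let $\Delta_i(g)=\Lambda_i(g)-g(z_i)$. This is linear in $g$ and vanishes on affine functions. We claim that, for $g$ as in the statement,

$$
\Delta_{i-1}(g)-\Delta_i(T_{t^*_i}g)\ge\tfrac18b^{-2}e_i. \tag{4.2}
$$

Up to an affine function, $g=\|z\|_2^2+\psi$, where $\psi$ has no affine terms and $|\psi|\le b^{-2}/24$. We treat the two summands separately.

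Let $X$ be a random digit with law $\mu_i$, and let $W=\Lambda_{i,X}(z)/\mu_i(X)\in[0,\frac14]^K$. Then $z_i=\mathbb EW$ and $z_{i-1}=(\mathbb EX+z_i)/b$. Let $(X',W')$ be an independent copy of $(X,W)$. Expanding the squares shows that, for $\|z\|_2^2$, the left side of (4.2) equals

$$
\tfrac12b^{-2}\,\mathbb E\big[\|X-X'\|_2^2+2(X-X')\cdot(W-W')\big].
$$

Every integer $a$ satisfies $a^2-|a|/2\ge a^2/2$. So this expression is at least $\frac14b^{-2}\Pr(X\ne X')\ge\frac14b^{-2}e_i$.

For $\psi$, (4.1) gives

$$
\big|\Lambda_{i-1}(\psi)-\Lambda_i(T_{t_i^*}\psi)\big|=\Big|\sum_{t\ne t_i^*}\Lambda_{i,t}(T_t\psi-T_{t^*_i}\psi)\Big|\le2|\psi|e_i .
$$

The points $z_{i-1}$ and $(t_i^*+z_i)/b$ lie in $[0,\frac14]^K$, at $l_\infty$ distance at most $e_i$. On this cube $\psi$ is $|\psi|$-Lipschitz in the $l_\infty$ norm. Thus $\psi$ changes the left side of (4.2) by at most $3|\psi|e_i\le\frac18b^{-2}e_i$. This proves (4.2).

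Now put $g_0=g$ and $g_i=b^2T_{t^*_i}g_{i-1}$. By (4.1), every $g_i$ satisfies the hypothesis of the lemma. Hence $\Delta_{i-1}(g_{i-1})\ge b^{-2}(\Delta_i(g_i)+e_i/8)$. Since $\Delta_d=0$, we obtain $\Delta_0(g)\ge\frac18\sum_ib^{-2i}e_i$. ∎

### 4.2 Matching the transport cost to the loss

Strict convexity near $0$ gives $\ell(u)+\ell(-u)>2\ell(0)$ for small $u\neq0$. We can therefore choose $u^0$ with nonzero coordinates such that $\|u^0\|_1\le1/16$, $\ell(u^0)>\ell(0)$, and $\ell$ is analytic with positive definite Hessian near $u^0$.

By changing the signs of scores, adding a constant to $\ell$ and rescaling $\ell$, we may assume

$$
u^0>0,\qquad \ell(0)=0,\qquad \ell(u^0)=\tfrac12 .
$$

This changes accuracies by a constant factor only. Convexity gives $\nabla\ell(u^0)\cdot u^0\ge\frac12$. Hence, for a constant $C_0$,

$$
\tfrac14\le\nabla\ell(u)\cdot u^0\le C_0\qquad\text{for }u\text{ near }u^0. \tag{4.3}
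$$

Choose $H$ with $H^T\nabla^2\ell(u^0)H=2I$, and expand $\ell(u^0+Hz)=\sum_\alpha c_\alpha z^\alpha$. The quadratic part is $\|z\|_2^2$. After increasing $C_0$, we have $\sum_{|\alpha|=j}|c_\alpha|\le C_0^j$ for all $j$.

From now on $b$ exceeds a sufficiently large constant, which does not depend on $d$. Put

$$
\sigma=b^{-3},\qquad \omega=b^{-2d-7},\qquad \zeta=b^{-4d},\qquad g(z)=\sum_{|\alpha|\le2d}c_\alpha\sigma^{|\alpha|-2}z^\alpha .
$$

Summing geometric series gives $[g-\|z\|_2^2]\le2C_0^3\sigma\le b^{-2}/24$, and

$$
|\ell(u^0+\sigma Hz)-\sigma^2g(z)|\le\zeta\qquad(z\in[0,1]^K). \tag{4.4}
$$

On $Q$ define the affine functions

$$
u=u^0+\sigma Hz_0,\qquad \tau=\sigma^2\Lambda_0(g).
$$

They equal $u^0+O(\sigma)$ and $\frac12+O(\sigma)$, uniformly in $d$. So $u>0$, $\|u\|_1\le\frac18$ and $\frac38\le\tau\le\frac58$.

An *attachment* is a nonempty polytope $Y$, defined by $y\ge0$ and linear equations, whose coordinates include a point of $Q$ and a probability vector $\varphi$. Inequalities can be imposed through slack variables. Choose $\kappa>0$ with $\kappa\|y\|_1\le1/16$ on $Y$. Let $\widehat Y$ be the image of $Y$ under the affine map

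$$
y\mapsto s=\Big(\tfrac1{16},\ u,\ \tfrac1{16}\varphi,\ \kappa y,\ s_{\rm last}\Big),
$$

where $s_{\rm last}$ makes the coordinates sum to $\tau$. The other coordinates sum to at most $5/16$. Therefore $s\ge0$ and $\|s\|_1=\tau$.

For a vector $w$ indexed like $\varphi$, with $\|w\|_\infty\le2$, define $\theta_w$ by

$$
\theta_w^Ts=u-\omega\,(w\cdot\varphi)\,u^0 .
$$

Only the rows corresponding to $u$ and $\varphi/16$ are nonzero, and all entries lie in $[-1,1]$.

**Proposition 4.2.**

*(a) If $w\cdot\varphi\ge-4e$ on $Y$, then $\ell(\theta_w^Ts)\le\|s\|_1+\zeta$ for all $s\in\widehat Y$.*

*(b) If $s\in\widehat Y$ lies over a pure point of $Q$, then $\ell(u')\ge\|s\|_1-\zeta+\nabla\ell(u)\cdot(u'-u)$ for all $u'\in\mathbb R^K$.*

*Proof.* (a) By (4.3), $\ell(\theta_w^Ts)\le\ell(u)+4C_0\omega e$. By (4.4) and Lemma 4.1, $\ell(u)\le\tau+\zeta-\frac18b^{-2d-6}e$. The claim follows for $b\ge32C_0$.

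(b) At a pure point $\tau=\sigma^2g(z_0)$, so $\ell(u)\ge\tau-\zeta$. Now apply the gradient inequality. ∎

### 4.3 The size of conic formulations

**Theorem 4.3.** *Let Assumption 3.1 hold, and let $\delta>0$. There are $A,\varepsilon_0>0$ with the following property. Whenever $0<\varepsilon<\varepsilon_0$ and $\log^A(1/\varepsilon)\le N\le1/\varepsilon$, there is an instance of order $N$ with $m=1$ for which every $\varepsilon$-formulation has size at least*

$$
N\varepsilon^{-K/2+\delta}.
$$

*Proof.* *Parameters.* Fix $a\ge\max\{4,5K/\delta\}$ and put $\mathcal L=\log(1/\varepsilon)$. All asymptotics are for $\varepsilon\to0$. Choose a prime $p\in[\mathcal L^a,2\mathcal L^a]$ and set

$$
L=\lceil p^{1/K}\rceil,\qquad b=4L,\qquad d=\Big\lfloor\frac{(1-1/a)\mathcal L}{2\log b}\Big\rfloor,\qquad k=2d-1 .
$$

Identify $\mathbb F_p$ with a digit set $\mathcal T\subseteq\{0,\dots,L-1\}^K$. We have $p^{1/K}\le b\le8p^{1/K}$ and $d=o(\mathcal L)$. So for small $\varepsilon$ we have $d\ge 2$, $k\le\mathcal L\le p$, and

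$$
\omega=\varepsilon^{1-1/a+o(1)},\qquad \zeta\le\varepsilon,\qquad p^d=\varepsilon^{-(1-1/a)K/2+o(1)}. \tag{4.5}
$$

*The attachment.* For a word $\mathbf t\in\mathbb F_p^d$ let

$$
S(\mathbf t)=\Big\{\Big(j,\ \sum_{i=1}^dt_ij^{i-1}\Big):j\in[k]\Big\}\subseteq V_0:=[k]\times\mathbb F_p .
$$

Distinct polynomials of degree less than $d$ agree at fewer than $d$ points. Hence two of these sets share fewer than $d$ elements. Let $\varphi^{\mathbf t}$ be the uniform distribution on $S(\mathbf t)\times S(\mathbf t)$.

For each $(j,j')\in[k]^2$ form a network with layers $0,\dots,d$, each a copy of $\mathbb F_p^2$. An arc labelled $t$ joins $(h,h')$ in layer $i-1$ to $(h+tj^{i-1},\,h'+t(j')^{i-1})$ in layer $i$.

A point of $Y$ consists of a point of $Q$, a unit flow in each network from node $(0,0)$ of layer $0$ to layer $d$, and a vector $\varphi$ indexed by $V_0\times V_0$. We impose two conditions:

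- In each network, the arcs labelled $t$ that enter layer $i$ carry total flow $\mu_i(t)$.
- The entry $\varphi_{(j,h),(j',h')}$ is $k^{-2}$ times the flow that ends at $(h,h')$ in network $(j,j')$.

Over the pure point of $\mathbf t$ there is a point of $Y$ with $\varphi=\varphi^{\mathbf t}$.

At an arbitrary point of $Y$, decompose each flow into paths. By a union bound, the paths whose word differs from $\mathbf t^*=(t_1^*,\dots,t_d^*)$ carry flow at most $e$. Therefore $\|\varphi-\varphi^{\mathbf t^*}\|_1\le2e$.

For $x\in\{\pm1\}^{V_0}$ define $w(x)_{\nu\nu'}=x_\nu x_{\nu'}-k^{-2}$. Then $\|w(x)\|_\infty\le2$ and

$$
w(x)\cdot\varphi^{\mathbf t}=f(x_{S(\mathbf t)})\ge0,\qquad\text{so}\qquad w(x)\cdot\varphi\ge-4e\ \text{ on }Y. \tag{4.6}
$$

*The instance.* The polytope $\widehat Y$ has $1+n_0$ coordinates, where $n_0=O(\mathcal L^{3a+K+3})$. Take $A=3a+K+4$ and $c=\lfloor N/(7n_0)\rfloor\ge1$.

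Place $c$ copies of $\widehat Y$ in $\mathbb R^n$, with $n=1+cn_0$. The copies share their first coordinate and otherwise use disjoint blocks. Let $\Xi$ be the convex hull of these copies and the origin, and let the sample be $\xi^1=0$.

The weight of a copy in a convex combination is a linear function of its block, since $\varphi$ sums to one. Homogenizing the equations of each block therefore gives

$$
\Xi=\{s\ge0:\ \Gamma s=0,\ s_1\le1/16\} \tag{4.7}
$$

for a matrix $\Gamma$ with at most $n$ rows. This description uses at most $3n+1\le N$ inequalities, and $\|s\|_1\le1$ on $\Xi$.

Let $V$ consist of $c$ disjoint copies of $V_0$. Let $\mathcal S$ consist of all the copies of the sets $S(\mathbf t)$, so that $|\mathcal S|=cp^d$. For $x\in\{\pm1\}^V$, define $\theta_x\in\Theta$ blockwise as $\theta_{w}$, where $w$ is formed from the corresponding copy of $V_0$.

*Points of the formulation.* Let $E$ be the projection of an $\varepsilon$-formulation of size $\rho$. For the normalized loss, its accuracy is some $\varepsilon'=O(\varepsilon)$.

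By (4.6) and Proposition 4.2(a), the inequality $\ell(\theta_x^Ts)\le\|s\|_1+\zeta$ holds on every copy of $\widehat Y$. It also holds at $0$. Its left side is convex and its right side is affine on $\Xi$, so it holds on all of $\Xi$.

The Wasserstein constraint reads $\mathbb E_P\|\xi\|_1\le r_0$. Hence $R(\theta_x)\le r_0+\zeta$, and

$$
(\theta_x,\ r_0+\zeta+\varepsilon')\in E. \tag{4.8}
$$

*Valid inequalities.* For $S\in\mathcal S$, let $s_S\in\Xi$ be the point over the corresponding pure point, and let $u_S$ be its value of $u$. Put $\pi_S=r_0/\|s_S\|_1\in[r_0,1]$. Moving mass $\pi_S$ from $0$ to $s_S$ is feasible, so $R(\theta)\ge\pi_S\,\ell(\theta^Ts_S)$. By Proposition 4.2(b), every $(\theta,v)\in E$ satisfies

$$
v-r_0+\zeta+\varepsilon'-\pi_S\nabla\ell(u_S)\cdot(\theta^Ts_S-u_S)\ge0. \tag{4.9}
$$

At the point (4.8), the left side of (4.9) equals

$$
2(\zeta+\varepsilon')+\omega\beta_Sf(x_S),\qquad \beta_S:=\pi_S\nabla\ell(u_S)\cdot u^0\ge r_0/4 .
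$$

Dividing by $\omega\beta_S$ gives $f(x_S)+\gamma_S$. By (4.5), $0\le\gamma_S\le\varepsilon^{1/a-o(1)}\le1/(4k^2)$.

*Conclusion.* Proposition 3.4 and Theorem 3.5 now give

$$
cp^d\le\rho\,\big(Ck^6\log(2\rho)\big)^{d+q+2}.
$$

We may assume $\rho\le N\varepsilon^{-K/2}$, so that $\log(2\rho)=O(\mathcal L)$. Since $d\le K\mathcal L/(2a\log\mathcal L)$, the last factor is at most

$$
\mathcal L^{8(d+q+2)}\le\varepsilon^{-4K/a-o(1)}.
$$

Also $c\ge N\varepsilon^{o(1)}$. With (4.5) we obtain $\rho\ge N\varepsilon^{-K/2+9K/(2a)+o(1)}$. Since $9K/(2a)<\delta$, the theorem follows. ∎

**Corollary 4.4.** *Under Assumption 3.1 there is $c_0>0$ such that, for all large $N$, some instance of order $N$ has no exact conic formulation of size less than $\exp(N^{c_0})$.*

*Proof.* Apply Theorem 4.3 with $\delta=K/4$ and $\varepsilon=\exp(-N^{1/A})$. ∎

The difficulty can also be moved from the support to the metric.

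**Corollary 4.5.** *Let $\delta$, $\varepsilon$ and $N$ be as in Theorem 4.3. There is a one-sample problem (WRO) in dimension $n\le N$, whose support is a box and whose ground metric comes from an inner product, such that every $(\varepsilon/2)$-formulation has size at least $N\varepsilon^{-K/2+\delta}$.*

*Proof.* Start from (4.7), and enlarge the support to $[0,\frac1{16}]\times[0,1]^{n-1}$. Let $R_j$ be the worst-case risk for the norm

$$
\|s\|_{(j)}^2=(\mathbf 1^Ts)^2+j^2\|\Gamma s\|_2^2+j^{-2}\|s\|_2^2 .
$$

If $P_j$ is feasible for $R_j$, every weak limit point of $(P_j)$ satisfies $\Gamma\xi=0$ almost surely and $\mathbb E\|\xi\|_1\le r_0$. Hence $\limsup_jR_j\le R$.

Conversely, a distribution feasible for $R$ has $\mathbb E\|\xi\|_{(j)}\le(1+1/j)r_0$. It becomes feasible for $R_j$ after a fraction $1/(j+1)$ of its mass is returned to $0$. Hence $\liminf_jR_j\ge R$.

The $R_j$ have a common Lipschitz constant on $\Theta$, so they converge to $R$ uniformly. For large $j$, an $(\varepsilon/2)$-formulation for $R_j$ is therefore an $\varepsilon$-formulation for $R$. ∎

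### 4.4 Computational complexity of the separation problem

With tangent planes, (Sep) is solved to accuracy $\varepsilon$ by $O(\varepsilon^{-K/2})$ linear programs. The strong exponential time hypothesis (SETH) [5, 6] implies that for no $\gamma>0$ can satisfiability of CNF formulas in $\nu$ variables be decided in time $2^{(1-\gamma)\nu}$ times a polynomial in the formula length.

**Theorem 4.6.** *Assume SETH. Let $\ell(u)=\log(1+\sum_{j=1}^Ke^{u_j})$ and $0<\delta<K/2$. No algorithm computes the value of (Sep) to accuracy $\varepsilon$, for rational data, in time $\varepsilon^{-K/2+\delta}$ times a polynomial in the input length. The same holds for evaluating $R(\theta)$.*

*Proof.* Let $L=2^j$ for a large constant $j$, and let $\mathcal T=\{0,\dots,L-1\}^K$. A digit encodes $Kj$ bits, so a word of length $d=\lceil\nu/(Kj)\rceil$ encodes a truth assignment. The probability that a literal is true under the relevant $\mu_i$ is a linear function on $Q$.

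Form an attachment with $\varphi=(\varphi_1,1-\varphi_1)$. For each clause, require $\varphi_1$ to be at most the sum of the probabilities of its literals. We may assume that each clause has at most $\nu$ literals. With the normalization of Section 4.2, take

$$
w=(-1/\nu,0),\qquad \Xi=\operatorname{conv}(\{0\}\cup\widehat Y),\qquad \xi^1=0,\qquad \theta=\theta_w,\qquad \lambda=1 .
$$

Suppose the formula is unsatisfiable. Then $\mathbf t^*$ violates some clause, so $\varphi_1\le\nu e$ and $w\cdot\varphi\ge-e$. By Proposition 4.2(a) and convexity, (Sep) has value at most $\zeta$, and $R(\theta)\le r_0+\zeta$.

Suppose it is satisfiable. Then some pure point admits $\varphi_1=1$. By Proposition 4.2(b) and (4.3), (Sep) has value at least $\omega/(4\nu)-\zeta$, and $R(\theta)\ge r_0+r_0\omega/(4\nu)-\zeta$.

The polytope $Y$ is rational and has polynomial size. For rational $u^0$, the remaining data can be computed to polynomially many bits in polynomial time. Rounding them preserves the estimates above with $2\zeta$ in place of $\zeta$.

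Since $\zeta=o(\omega/\nu)$, the two cases are distinguished when $\varepsilon$ is a small constant multiple of $\omega/\nu$. Up to polynomial factors, the running time would then be

$$
b^{2d(K/2-\delta)}=O\big(2^{(1+2/j)(1-2\delta/K)\nu}\big).
$$

For large $j$ this contradicts SETH. ∎

## 5. Concluding Remarks

For binary logistic regression on general polyhedral supports, the optimal exponent of $1/\varepsilon$ in the size of a conic formulation is $1/2$. A linear program attains it, and neither exponential cones nor semidefinite constraints lower it. So no compact conic program can replace the semi-infinite program of [10] in general.

Our results are worst-case statements. They do not cover the combination of a box and the $l_1$ metric used in the experiments of [10], and the norm in Corollary 4.5 is badly conditioned. We also leave open whether the factor $m$ in Proposition 3.3 is necessary.

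## Appendix A. Proofs and supplements for Section 3

### Proof of Proposition 3.3

Consider pairs $(u,a)$ with $u\in[-1,1]^K$ and $a\in\partial\ell(u)$. Choose a maximal family whose sums $u+a$ are $\sqrt\varepsilon$-separated. These sums are bounded, so the family has $O(\varepsilon^{-K/2})$ members. For any pair $(u,a)$, a nearest member $(u',a')$ satisfies

$$
0\le\ell(u)-\ell(u')-a'\cdot(u-u')\le(a-a')\cdot(u-u')\le\tfrac14\|u+a-u'-a'\|_2^2\le\varepsilon .
$$

Replacing $\ell$ by the maximum of the corresponding tangent planes therefore changes $R$ by at most $\varepsilon$ on $\Theta$.

Write $\Xi=\{s:\Gamma s\le h\}$. By linear programming duality, the constraint of (WRO-D) for sample $i$ and a tangent plane $a\cdot u+\beta$ holds if and only if some $\pi\ge0$ satisfies

$$
\beta+(\theta a)^T\xi^i+\pi^T(h-\Gamma\xi^i)\le v_i,\qquad \|\theta a-\Gamma^T\pi\|_\infty\le\lambda .
$$

This takes $O(N)$ inequalities for each sample and each plane. ∎

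### Proof of Proposition 3.4

Let $\mathcal Z$ be the feasible set of the formulation, and let $\mathcal A$ be its affine map into the product cone. Let $\mathcal F$ be the smallest face of that cone containing $\mathcal A(\mathcal Z)$. Then $\mathcal A(\mathcal Z)$ meets the relative interior of $\mathcal F$.

Conic duality therefore holds with attainment in the span of $\mathcal F$ [15]. For each $S$ it gives a constant $c_S\ge0$ and a linear functional $\psi_S$, nonnegative on $\mathcal F$, such that $a_S=c_S+\psi_S\circ\mathcal A$ on $\mathcal Z$.

The face $\mathcal F$ is a product of faces of the factors. A face of a semidefinite cone is isomorphic to a semidefinite cone of no larger order, and the other faces have dimension at most $q$. Evaluating at a lift of $e_x$ and separating the factors gives (3.1). ∎

### The knapsack pseudo-density

The following result is stated in [9] for $0/1$ variables. The positivity assertion is due to Grigoriev [3].

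**Theorem A.1** ([9, Theorem 5.3]). *For every odd $k\ge3$ there is a function $D:\{\pm1\}^k\to\mathbb R$ such that, for uniform $y$,*

$$
\mathbb E\,D(y)=1,\qquad \mathbb E\big[D(y)(y_1+\dots+y_k)^2\big]=0,\qquad |D|\le k^{3/2},
$$

*and $\mathbb E[D(y)g(y)^2]\ge0$ for every real polynomial $g$ of degree at most $(k-1)/2$.*
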